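# Global Stabilization of a Quadrotor with a Multi-Link Cable by Bounded Inputs in Time of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadrotor carries a payload on a chain of arbitrarily many rigid links and is subject to unknown constant force and moment disturbances. Its thrust and moment are confined to a compact convex set whose interior contains the hovering input. We show that a sampled state feedback makes the hanging equilibrium stable and reaches it exactly from every initial state. The settling time grows at most linearly in the initial speeds and in the square root of the initial distance, and no admissible input has a smaller order of growth. The bound is inversely proportional to the actuator margin, and this is also sharp as the load approaches the lifting limit. The controller needs the model and the full state. It is defined by a minimum-time problem, and the inputs are assumed to have no rate limit.

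## 1. Introduction

A multirotor can deliver a load without landing by carrying it on a cable. The cable adds unactuated and nearly undamped modes, while the load consumes much of the thrust that could be used to control them. It is therefore important to know from which states a loaded vehicle can recover, and how long recovery takes.

For a single taut link, geometric controllers with almost global convergence are available [2]. A cable that bends can be represented by a chain of links. Lee, Leok and McClamroch [3] studied such a chain on a cart, gave a linear controllability criterion, and stabilized its equilibria locally. Goodarzi, Lee and Lee [1] attached the chain to a quadrotor. Their main result, [1, Proposition 3], stabilizes the hanging equilibrium despite constant disturbances. Its proof dominates the nonlinear terms near the equilibrium, so it is local, and it addresses neither input limits nor settling time.

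Later work treats several vehicles [4], as well as differential flatness and trajectory tracking [5], with controllers that again rest on linearization. Global results with saturation of both thrust and moment are known for a vehicle without a load [6]. Asymptotically time-optimal damping from high energy is known for linear oscillators [7]. We know of no global recovery-time estimate for the model of [1].

This paper keeps the model, the disturbances and the target of [1], and strengthens its main result in four ways.

- Convergence is exact, takes finite time, and holds from every initial state.
- The inputs stay in any prescribed compact convex set with the hovering input in its interior. Apart from the heading singularity already present in [1], no larger open set of disturbances can be rejected.
- The settling time is at most $C(1+N)/\eta$. Here $N$ is the sum of the initial speeds and the square root of the initial distance, and $\eta$ is the actuator margin. The constant is uniform in $\eta$ as long as the disturbance moment can be balanced with a fixed margin at some thrust level.
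- The order in $N$ is optimal at every distant initial state. The order in $\eta$ is optimal near the lifting limit.

The main difficulty is the time estimate at high speed. Qualitative controllability of conservative systems is well understood [8, 9], but the present system is not conservative. The thrust need not be allowed to vanish, and when the vehicle turns, the mean thrust can put energy into the cable faster than the margin can remove it. The direction of the thrust also changes slowly compared with the cable.

We estimate the volume of reachable sets. This idea is borrowed from work on the G-equation [10, 11], where every direction is controlled. We then take a weak limit of large drift, in the spirit of [12]. The step that handles the turning thrust is a second rescaling near zero angular velocity. There the work of the mean thrust disappears, while all thrust directions can still be compared. Sampled feedback based on a value function is a standard device [13].

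The result has a price. Unlike the controller of [1], ours has no closed form, and its constants are not explicit. As in [1], the links are rigid and may carry compression.

Section 2 gives the model. Section 3 treats a simplified model, and Section 4 contains the controller and the main result. Examples follow in Section 5, and the proofs are in the Appendix.

## 2. Dynamic Model

### 2.1 Equations of motion

Gravity acts along $e_3$. The quadrotor has mass $m_0$, inertia $J=J^T>0$, position $x=x_0$, attitude $R\in\mathsf{SO}(3)$ and body angular velocity $\Omega$. For $1\le i\le n$, link $i$ has length $l_i>0$ and direction $q_i\in\mathsf S^2$. It ends in a mass $m_i>0$ located at $x_i=x_{i-1}+l_iq_i$.

The input is $u=(f,M)\in\mathbb R^4$, and the disturbance is $\Delta=(\Delta_x,\Delta_R)\in\mathbb R^6$. With $F=\Delta_x-fRe_3$, the equations are

$$
m_0\ddot x_0=F+m_0ge_3+\tau_1q_1,\qquad m_i\ddot x_i=m_ige_3-\tau_iq_i+\tau_{i+1}q_{i+1},\tag{1}
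$$

$$
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R.\tag{2}
$$

Here $\hat\Omega y=\Omega\times y$, the $\tau_i$ are the link tensions, and $\tau_{n+1}=0$. Eliminating the tensions gives the Euler–Lagrange equations of [1].

The state is $s=(x,\dot x,q,\dot q,R,\Omega)$, and distances between states refer to the product metric. An input is *admissible* if it is measurable with values in a fixed compact convex set $U\subset\mathbb R^4$. For a target position $x_d$, define

$$
N(s)=\|x-x_d\|^{1/2}+\|\dot x\|+\sum_{i=1}^n\|\dot q_i\|+\|\Omega\|.
$$

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the model, on $U$, on the sampling period, and on the compact set of disturbances under consideration.

### 2.2 Separation of the mass center

Let $\mu=\sum_{i=0}^nm_i$, and let $x_c$ be the mass center of the whole system. Then

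$$
r(q):=x-x_c=-\sum_{i=1}^na_iq_i,\qquad a_i=\frac{l_i}{\mu}\sum_{j\ge i}m_j>0.
$$

The relative kinetic energy $K=\frac12\sum_{i=0}^nm_i\|\dot x_i-\dot x_c\|^2$ defines an analytic metric on $Q=(\mathsf S^2)^n$. Let $p$ be the conjugate momentum. We call $z=(q,p)\in T^*Q$ the *shape*, and write $\|p\|=\sqrt{2K}$ and $\Pi=J\Omega$.

Let $X_0$ be the Hamiltonian vector field of $K$. Let $Y_F$ be that of $-F\cdot r$, namely $\dot q=0$, $\dot p=d_q(F\cdot r)$.

**Proposition 1.** *Equations (1) are equivalent to*

$$
\mu\ddot x_c=F+\mu ge_3,\qquad \dot z=X_0+Y_F.\tag{3}
$$

*For admissible inputs and disturbances with values in a fixed compact set, solutions exist for all time. The functions $\|p\|$ and $\|\Pi\|$ are Lipschitz in time with a uniform constant, and*

$$
N(s(t))\le C\big(N(s(t'))+|t-t'|\big)\quad\text{for all }t,t'.\tag{4}
$$

*Proof.* See Appendix A.1.

## 3. Steering a Simplified Dynamic Model

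### 3.1 Control problem

Fix a heading $b_{1_d}\in\mathsf S^2$ and put $w=\Delta_x+\mu ge_3$. If $w\times b_{1_d}\ne0$, let $\mathsf R(w)$ be the rotation with third column $w/\|w\|$ whose first column is the normalized projection of $b_{1_d}$ onto $w^\perp$. This is the desired attitude used in [1].

The target $s_d(\Delta)$ is the state of rest with $x=x_d$, all $q_i=e_3$, and $R=R_d:=\mathsf R(w)$. It is an equilibrium for the hovering input

$$
u_*(\Delta)=(f_*,-\Delta_R),\qquad f_*=\|w\|.
$$

We use three open sets of disturbances, $\mathcal D\subset\mathcal D_1\subset\mathcal D_0$:

$$
\begin{aligned}
\mathcal D_0&=\{\Delta: w\times b_{1_d}\neq0\},\\
\mathcal D_1&=\{\Delta\in\mathcal D_0:(f,-\Delta_R)\in\operatorname{int}U\text{ for some }f\},\\
\mathcal D&=\{\Delta\in\mathcal D_0:u_*(\Delta)\in\operatorname{int}U\}.
\end{aligned}
$$

For $\Delta\in\mathcal D$, the *actuator margin* is $\eta(\Delta)=\operatorname{dist}(u_*(\Delta),\partial U)$. The goal is to stabilize $s_d(\Delta)$ by admissible inputs without knowing $\Delta$.

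### 3.2 Simplified model

We first omit the mass center. By (2) and (3), the variable

$$
\xi=(z,R,\Pi)\in\mathcal M:=T^*Q\times\mathsf{SO}(3)\times\mathbb R^3
$$

obeys a closed system in which gravity does not appear. The attitude dynamics and the input limits are retained. Put $v(\xi)=\|p\|+\|\Pi\|$.

**Proposition 2.** *Let $\mathcal C\subset\mathcal D_1$ be compact. There is a constant $C$ such that, for every $\Delta\in\mathcal C$ and all $\xi,\xi'\in\mathcal M$, an admissible input steers $\xi$ to $\xi'$ in time at most $C(1+v(\xi)+v(\xi'))$.*

*Proof.* See Appendix A.2.

## 4. Controller Design for the Full Model

### 4.1 Controller design

For $\Delta\in\mathcal D$, let $T(s,\Delta)$ be the least time in which an admissible input steers $s$ to $s_d(\Delta)$. Appendix A.3 shows that this time is finite and attained. For each pair $(s,\Delta)$, choose a minimizing input $u^{\rm opt}(\cdot\,;s,\Delta)$ and continue it by $u_*(\Delta)$ after arrival.

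Fix any sampling period $h>0$ and any initial estimate $\bar\Delta_0\in\mathcal D$. The control law is

$$
u(t)=u^{\rm opt}\big(t-kh;\,s(kh),\bar\Delta_k\big),\qquad kh\le t<(k+1)h.\tag{5}
$$

In place of the integral terms of [1], the estimate is updated by

$$
\bar\Delta_{k+1}=\frac1h\left(\big[\mu\dot x_c\big]+\int(fRe_3-\mu ge_3)\,dt,\ \ \big[J\Omega\big]+\int(\Omega\times J\Omega-M)\,dt\right).\tag{6}
$$

Increments and integrals are taken over $[kh,(k+1)h]$. If the result lies outside $\mathcal D$, the previous estimate is kept.

Some discontinuity is unavoidable. A continuous time-invariant state feedback cannot globally asymptotically stabilize a point of this state space [14].

### 4.2 Stability analysis

**Proposition 3 (main result).** *Let $\mathcal C\subset\mathcal D_1$ be compact. There is a constant $C$ such that the following hold for every constant disturbance $\Delta\in\mathcal C\cap\mathcal D$.*

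*(i) The controller (5), (6) produces admissible inputs, and $\bar\Delta_k=\Delta$ for $k\ge1$. The equilibrium $(s,\bar\Delta)=(s_d(\Delta),\Delta)$ is Lyapunov stable.*

*(ii) For every $s(0)$ and every $\bar\Delta_0\in\mathcal D$,*

$$
s(t)=s_d(\Delta)\qquad\text{for all }t\ge C\,\frac{1+N(s(0))}{\eta(\Delta)}.\tag{7}
$$

*If $\bar\Delta_0=\Delta$, the arrival time is exactly $T(s(0),\Delta)$.*

*(iii) Every state satisfies $T(s,\Delta)\ge N(s)/C$. If $|f|\le f_{\max}$ on $U$, then for every $N_0>0$,*

$$
\sup_{N(s)\le N_0}T(s,\Delta)\ge\frac{\mu N_0}{f_{\max}-f_*}.\tag{8}
$$

*Moreover:*

*(iv) Let $\mathcal D'\subset\mathcal D_0$ be open. Suppose that for each $\Delta\in\mathcal D'$ some admissible motion converges to $s_d(\Delta)$. Then $\mathcal D'\subset\mathcal D$.*

*Proof.* See Appendix A.3.

Any single $\Delta\in\mathcal D$ is covered by taking $\mathcal C=\{\Delta\}$. The set $\mathcal C$ may also contain boundary points of $\mathcal D$, so (7) controls the loss of performance as the margin vanishes.

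Exact measurements and exactly constant disturbances are not needed for approximate convergence.

**Proposition 4.** *Let $\mathcal C\subset\mathcal D$ be compact. There is a constant $C$ such that for all $N_0,\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that:*

- *$N(s(0))\le N_0$, and the input on $[0,h)$ is admissible;*
- *$\Delta(t)\in\mathcal C$ is measurable and stays within $\delta$ of $\Delta(kh)$ on each interval $[kh,(k+1)h]$;*
- *for $k\ge1$, the law (5) is evaluated at a pair within $\delta$ of $(s(kh),\Delta(kh))$.*

*Then $\operatorname{dist}\big(s(t),s_d(\Delta(t))\big)\le\varepsilon$ for all $t\ge C(1+N_0)$.*

*Proof.* See Appendix A.4.

Formula (6) returns the mean disturbance over the previous interval. Hence the last hypothesis holds when the disturbance varies slowly enough and the measurement errors are small enough. Rounding to a fine grid is also allowed. Thus, for given $N_0$ and $\varepsilon$, a finite table of precomputed inputs suffices.

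## 5. Analytical Examples

**A nearly overloaded vehicle.** Take four identical rotors in the standard layout, each with thrust in $[0,f_{\max}/4]$. Let $\Delta_R=0$, and let $\Delta$ range over a compact subset of $\mathcal D_0$. When $f_{\max}/2\le f_*<f_{\max}$, the margin $\eta$ is comparable to $f_{\max}-f_*$. By (7) and (8), for $N_0\ge1$ the worst settling time over $\{N\le N_0\}$ is of order

$$
\frac{N_0}{f_{\max}-f_*},
$$

with uniform constants. This holds both for (5) and for the best controller that knows the disturbance.

**A fast motion that damping does not detect.** Let $n=2$ and $l_1\ge m_2l_2/(m_1+m_2)$. In the limiting shape dynamics $\dot z=X_0$, let $m_1$ and $m_2$ revolve about their common mass center. Place the vehicle at rest on the axis, at distance $l_1$ from $m_1$. This is a solution with $\tau_1=0$ and $\dot r=0$ at every speed. Since $\dot K=F\cdot\dot r$, no force removes energy to first order along it. The linear time bound therefore does not follow from a uniform first-order damping estimate.

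**A slowly varying force.** Suppose that $F$ is bounded and $\|\dot F\|\le B$. The identity $\frac{d}{dt}(K-F\cdot r)=-\dot F\cdot r$ shows that stopping the cable takes time at least $(K(0)-C)/(B\max\|r\|)$. This is quadratic in the initial speed. Designs that apply a force with a fixed bound on its derivative therefore cannot attain (7).

## 6. Conclusions

For any number of rigid links, the hanging equilibrium can be stabilized globally under unknown constant disturbances whenever the hovering input is interior to the actuator set. The settling time has the optimal order in the initial state and, near the lifting limit, in the actuator margin. We have not obtained a closed-form law with these properties, nor the optimal order under rotor rate limits.

## Appendix

We use three standard facts; see [15].

- **Hermann–Nagano.** For a family of analytic vector fields, the dimension of the span of its Lie algebra is constant along integral curves of the family.
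- **Krener.** Suppose the Lie algebra of a family of vector fields spans the tangent space at a point $\xi$ of a $d$-dimensional manifold. Then for some members $W_1,\dots,W_d$, the map $t\mapsto e^{t_dW_d}\cdots e^{t_1W_1}\xi$ has rank $d$ at points with arbitrarily small positive coordinates.
- **Filippov.** Consider a smooth control-affine system with a compact convex input set. Trajectories that stay in a compact set on a bounded time interval have a subsequence converging uniformly to a trajectory. The initial states and parameters may converge along the sequence.

### A.1 Proof for Proposition 1

The translational kinetic energy is $\frac12\mu\|\dot x_c\|^2+K$, the potential is $-\mu ge_3\cdot x_c$, and the virtual work is $F\cdot(\delta x_c+\delta r)$. This gives (3).

We have $\dot K=F\cdot\dot r$ with $\|\dot r\|\le C\|p\|$, and $\Pi\cdot\dot\Pi=\Pi\cdot(M+\Delta_R)$. Hence $\|p\|$, $\|\Pi\|$ and $\|\dot x_c\|$ are uniformly Lipschitz, and no solution escapes in finite time.

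Since $Q$ is compact, the sum of these three quantities is comparable to the sum of the velocity terms of $N$. This bounds the velocity terms as in (4). Integrating $\dot x$ and taking a square root bounds the position term. ∎

### A.2 Proof for Proposition 2

Split $\mathcal C$ into finitely many compact pieces. We may then assume that there are $f_0\ne0$, $R_0\in\mathsf{SO}(3)$ and $\eta_0>0$ such that, for every $\Delta\in\mathcal C$:

- the closed ball of radius $\eta_0$ about $u_0=(f_0,-\Delta_R)$ lies in $U$;
- $F_0=\Delta_x-f_0R_0e_3\ne0$.

The system is reversible: if $(q,p,R,\Pi)(t)$ is a solution for $u(t)$, then $(q,-p,R,-\Pi)(-t)$ is a solution for $u(-t)$.

#### a) Attitude maneuvers

Keep $f=f_0$. The moment $M=-\Delta_R-\eta_0\Pi/\|\Pi\|$ brings $\Pi$ to zero in time $\|\Pi\|/\eta_0$. Any two attitudes at rest can be joined in bounded time by a sufficiently slow rotation about a fixed axis.

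By reversibility, $(R,\Pi)$ can therefore be steered to $(R',\Pi')$ in time

$$
(\|\Pi\|+\|\Pi'\|)/\eta_0+C,\tag{9}
$$

using an input that does not depend on $z$.

Since $f_0\ne0$, the map $(f,R)\mapsto-fRe_3$ has a smooth local right inverse through $(f_0,R_0)$. Let $y\in C_c^\infty((0,1),\mathbb R^3)$. Apply this inverse to $F(t)-\Delta_x$, where $F=F_0+\alpha y$, and compute $M$ from (2). For small $|\alpha|$ this realizes $F$ by an admissible input, with the attitude starting and ending at $(R_0,0)$.

#### b) Local controllability

Gravity does not affect the simplified model, so in (1) we may replace $ge_3$ by $\bar g=-F_0/\mu$. Put $e=\bar g/\|\bar g\|$.

Every state of rest with $R=R_0$ and $q_i=\pm e$ is then an equilibrium for $u_0$. We call these states *aligned*. At such a state $\tau_iq_i=\sum_{j\ge i}m_j\bar g$, so $\kappa_i:=\tau_i/l_i\ne0$ for $1\le i\le n$.

Linearize at an aligned state. All masses have the same displacement $\zeta$ along $e$, and $\mu\ddot\zeta=e\cdot\delta F$. Their displacements $y_i$ normal to $e$ satisfy

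$$
m_0\ddot y_0=\delta F^\perp+\kappa_1(y_1-y_0),\qquad m_i\ddot y_i=-\kappa_i(y_i-y_{i-1})+\kappa_{i+1}(y_{i+1}-y_i),
$$

where the last term is absent for $i=n$. Writing $\delta R=R_0\hat\theta$, we also have

$$
\delta F=-\delta f\,R_0e_3-f_0R_0(\theta\times e_3),\qquad \delta M=J\ddot\theta.
$$

Arbitrary smooth functions $(y_n,\zeta,\theta_3)$ thus determine, in order, $y_{n-1},\dots,y_0$, then $\delta F$, then $(\delta f,\theta_1,\theta_2)$, and finally $\delta M$. Each is a linear expression in finitely many derivatives, and every smooth solution arises in this way. Interpolating these free functions joins any two states in any positive time. The linearization is therefore controllable.

Choose a finite-dimensional space of input variations on which the derivative of the endpoint map is bijective. The implicit function theorem gives the following property.

**(L)** *Let $\bar s$ be aligned and let $\delta>0$. If $(s,s',\Delta')$ is close enough to $(\bar s,\bar s,\Delta)$, an admissible input steers $s$ to $s'$ in time $\delta$ under the disturbance $\Delta'$.*

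By projection, (L) also holds for the simplified model.

#### c) Global controllability

This step is an energy argument of the kind used in [8]. Fix $\Delta$ and $\xi$. Let $\mathcal Z$ be the closure of the set of shapes $z$ for which $(z,R_0,0)$ is reachable from $\xi$. It is nonempty by a).

The function

$$
H=K-F_0\cdot r=K-\mu\|\bar g\|\sum_ia_i\,e\cdot q_i
$$

is proper and bounded below, so it attains its minimum over $\mathcal Z$ at some $\bar z$.

For small $|\alpha|$, applying $F_0+\alpha y$ on $[0,1]$ defines a continuous map of $T^*Q$ that takes $\mathcal Z$ into itself. It changes $H$ by $\alpha\int_0^1y\cdot\dot r\,dt$. Both signs of $\alpha$ are allowed. Minimality therefore forces $\int_0^1y\cdot\dot r\,dt=0$ for every $y$, along the motion from $\bar z$ with $F=F_0$. Hence $r$ is constant along this motion.

View the motion with gravity $\bar g$ and with the mass center at rest. Then $x_0$ is at rest, and (1) gives $\tau_1q_1=\sum_{j\ge1}m_j\bar g\ne0$. So $q_1$ is constant and equal to $\pm e$, and $x_1$ is at rest. Repeating this down the chain shows that $\bar z$ is aligned.

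By (L), a whole neighborhood of $\bar\xi=(\bar z,R_0,0)$ is reachable from $\xi$. Thus $\bar z$ is a local minimum of $H$ on $T^*Q$, which forces $q_i=e$ for all $i$. In particular, $\bar\xi$ does not depend on $\xi$.

Every state can therefore be steered to $\bar\xi$. By reversibility, every state can also be reached from $\bar\xi$.

Given a triple $(\xi,\xi',\Delta)$, use the same two inputs for nearby triples and close the gap near $\bar\xi$ by (L). The transfer time is then locally bounded. Hence **it is bounded on compact sets of triples**.

#### d) Bracket conditions

By b), the linearization of $\dot z=X_0+Y_F$ at $(\bar z,F_0)$ is controllable. So $X_0,Y_{e_1},Y_{e_2},Y_{e_3}$ and their brackets span the tangent spaces near $\bar z$.

By c) and approximation of the force, any shape can be steered into this neighborhood by a piecewise constant force. The Hermann–Nagano theorem now gives:

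**(B1)** *The fields $X_0,Y_{e_1},Y_{e_2},Y_{e_3}$ and their brackets span every tangent space of $T^*Q$.*

Let $E_j$ be the left-invariant field $\dot R=R\hat e_j$. On $\mathcal M$ define

$$
X_1=\sum_{j=1}^3\Omega_jE_j+(\Pi\times\Omega)\cdot\partial_\Pi,\qquad X=X_0+X_1,
$$

$$
V_0=Y_{-Re_3},\qquad V_j=\partial_{\Pi_j}\quad(j=1,2,3),
$$

$$
Y=Y_{G(R)},\qquad G(R)=\Delta_x-f_0Re_3.
$$

The simplified model is $\dot\xi=X+Y+\sum_{j=0}^3(u-u_0)_jV_j$, where the components of $u$ are numbered from $0$ to $3$.

All these fields are analytic and complete. They preserve the product of Liouville measure, normalized Haar measure and Lebesgue measure. Integrals and volumes $|A|$ refer to this product.

Let $\mathcal L$ be the module over smooth functions generated by $X,V_0,\dots,V_3$ and their brackets. It is closed under brackets. For $j\ge1$,

$$
[V_j,X]\equiv\sum_k(J^{-1})_{kj}E_k\pmod{V_1,V_2,V_3}.
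$$

So $\mathcal L$ contains each $E_k$, and hence $X_1$ and $X_0$. It also contains $[E_k,V_0]=-Y_{R(e_k\times e_3)}$, and hence every $Y_{e_j}$. Together with (B1), this proves:

**(B2)** *The fields $X,V_0,\dots,V_3$ and their brackets span every tangent space of $\mathcal M$.*

#### e) Scaling and reachable sets

Steps e)–h) prove the following statement.

**(H)** *There are $\omega_0$ and $S$ such that, for every $\Delta\in\mathcal C$, a state with $\|p\|=\omega\ge\omega_0$ and $\Pi=0$ can be steered within time $S\omega$ to a state with $\|p\|\le\omega/2$ and $\Pi=0$.*

Divide $p$, $\Pi$ and time by $\omega$, and put $\lambda=\omega^2\ge1$. The system becomes

$$
\dot\xi=B^u:=\lambda X+Y+\sum_{j=0}^3(u-u_0)_jV_j.
$$

The Lipschitz bounds of Proposition 1 and the estimate (9) remain valid, uniformly in $\lambda$.

Fix an initial state with $\|p\|=1$ and $\Pi=0$. Let $A_t$ be the set reachable from it in time at most $t$. These sets are increasing and compact, and they lie in $\{v\le1+Ct\}$.

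For $0\le t_1<t_2$, put

$$
\varphi=\int_{t_1}^{t_2}\mathbf 1_{A_t}\,dt.
$$

For constant $u\in U$ and $\delta>0$, the flow $e^{\delta B^u}$ maps $A_t$ into $A_{t+\delta}$. Hence $\varphi\circ e^{\delta B^u}\ge\varphi-\delta\mathbf 1_{A_{t_2}}$. Letting $\delta\to0$ gives

$$
B^u\varphi+\mathbf 1_{A_{t_2}}\ge0
$$

in the sense of distributions. The left side is therefore a nonnegative measure.

Taking $u-u_0$ to be $\pm\eta_0$ times a coordinate vector gives the inequality of measures

$$
\eta_0|V_j\varphi|\le(\lambda X+Y)\varphi+\mathbf 1_{A_{t_2}},\qquad j=0,\dots,3.\tag{10}
$$

The right side has total mass $|A_{t_2}|$, since $\varphi$ has compact support and the fields preserve volume.

Put $Z=X+Y/\lambda$, and let $\|\cdot\|_1$ denote the $L^1$ norm or the total variation. We obtain

$$
D(\varphi):=\|Z\varphi\|_1+\sum_{j=0}^3\|V_j\varphi\|_1\le C|A_{t_2}|.\tag{11}
$$

#### f) An inequality for functions with small support

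Let $\mathcal K\subset\mathcal M$ be compact. We claim that there are $C,\gamma,\lambda_0>0$ such that

$$
\|\varphi\|_1\le C|A|^\gamma D(\varphi)\tag{12}
$$

whenever $\lambda\ge\lambda_0$, $\Delta\in\mathcal C$, and $\varphi$ is bounded, measurable, and vanishes outside a compact set $A\subset\mathcal K$ of sufficiently small volume. The averaging argument follows the idea of [16]. We give it in full because uniformity in $\lambda$ is essential.

Let $d=\dim\mathcal M$ and fix $\xi_1\in\mathcal K$. By (B2) and Krener's theorem, there are $W_1,\dots,W_d$ among $X,V_0,\dots,V_3$ such that the Jacobian in $t$ of

$$
\Gamma(t,\xi)=e^{t_dW_d}\cdots e^{t_1W_1}\xi
$$

is not identically zero for $\xi=\xi_1$. This Jacobian is analytic on $\mathbb R^d$. It therefore has a nonzero Taylor coefficient at $t=0$, of order at most some $k\ge1$.

Now replace $X$ by $Z$ in $\Gamma$, and denote the Jacobian by $\mathcal J(t,\xi)$. As $\lambda\to\infty$, $Z$ tends to $X$ with all derivatives on compact sets, uniformly in $\Delta$. So the chosen coefficient stays bounded away from zero for large $\lambda$ and for $\xi$ in a neighborhood $\mathcal O$ of $\xi_1$. The estimates below are uniform in these parameters.

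For $y\in[0,1]^d$ and small $\rho>0$, Taylor's formula gives

$$
\mathcal J(\rho y,\xi)=\rho^k\big(\mathcal P(y)+O(\rho)\big).
$$

Here $\mathcal P$ is a polynomial of degree at most $k$, with some coefficient of modulus at least $c$.

Any such polynomial is bounded away from zero, by a uniform constant, on at least half of the unit cube. Otherwise, normalization and passage to a limit would give a nonzero polynomial vanishing on a set of positive measure. Thus

$$
E=\{t\in[0,\rho]^d:|\mathcal J(t,\xi)|\ge c\rho^k\}
$$

has measure at least $\rho^d/2$.

In a chart, $\Gamma$ has bounded first and second derivatives, and on $E$ the inverse of $D_t\Gamma$ has norm at most $C\rho^{-k}$. So $\Gamma(\cdot,\xi)$ is injective on every subcube of side at most $c\rho^k$ that meets $E$, after decreasing $c$.

Divide $[0,\rho]^d$ into at most $C\rho^{d-kd}$ subcubes of this size. Changing variables on each gives

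$$
|\{t\in E:\Gamma(t,\xi)\in A\}|\le C\rho^{d-kd-k}|A|.
$$

We may assume $|A|>0$. Choose $\rho=(4C|A|)^{1/(k(d+1))}$, so that the right side equals $\rho^d/4$. Then $\varphi(\Gamma(t,\xi))=0$ for at least a quarter of the cube. Consequently,

$$
|\varphi(\xi)|\le4\rho^{-d}\int_{[0,\rho]^d}|\varphi(\Gamma(t,\xi))-\varphi(\xi)|\,dt,\qquad\xi\in\mathcal O.
$$

A complete volume-preserving field $W$ satisfies $\|\varphi\circ e^{tW}-\varphi\|_1\le|t|\,\|W\varphi\|_1$. Telescoping gives $\|\varphi\circ\Gamma(t,\cdot)-\varphi\|_1\le d\rho D(\varphi)$.

Integrating over $\mathcal O$ yields $\int_{\mathcal O}|\varphi|\le4d\rho D(\varphi)$. A finite cover of $\mathcal K$ proves (12).

#### g) A uniform lower bound for the reachable volume

Take $\mathcal K=\{v\le1+C\}$, so that $A_1\subset\mathcal K$. For large $\lambda$, the fields $Z,V_0,\dots,V_3$ and their brackets span the tangent spaces on $\mathcal K$, by (B2) and continuity. Krener's theorem, applied to $\{B^u:u\in U\}$, gives $|A_{1/2}|>0$.

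Suppose that $|A_1|$ is small enough for (12) to apply. Then (11) and (12) give

$$
(t_2-t_1)|A_{t_1}|\le C_1|A_{t_2}|^{1+\gamma},\qquad0\le t_1<t_2\le1.
$$

We use the De Giorgi–Stampacchia iteration. The volumes $\alpha_j=|A_{1/2+2^{-j-1}}|$, $j\ge0$, satisfy

$$
\alpha_{j+1}\le C_12^{j+2}\alpha_j^{1+\gamma}.
$$

If $4C_1\alpha_0^\gamma\le2^{-1/\gamma}$, induction gives $\alpha_j\le2^{-j/\gamma}\alpha_0$. This contradicts $|A_{1/2}|>0$. Hence $|A_1|\ge c$, uniformly in the initial state, in $\Delta$, and in large $\lambda$.

By Fubini's theorem, the slice of $A_1$ over some $(R_1,\Pi_1)$ has Liouville measure at least a uniform constant $a>0$. By (9), a single input of bounded duration moves $(R_1,\Pi_1)$ to any chosen $(R,\Pi)$ with $\|\Pi\|\le1$. Meanwhile the shape follows a time-dependent Hamiltonian flow, which preserves Liouville measure.

Thus there are uniform constants $t_0$ and $p_0$ such that

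$$
\int_{\|p\|\le p_0}\mathbf 1_{A_{t_0}}(z,R,\Pi)\,dz\ge a\qquad\text{for all }R\text{ and all }\|\Pi\|\le1.\tag{13}
$$

#### h) Reaching half the speed

Choose $C_0\ge1$ so that the braking maneuver of a) increases $\|p\|$ by at most $C_0\|\Pi\|$. To prove (H), it suffices to reach

$$
\mathcal O_0=\{\|p\|+C_0\|\Pi\|<1/2\}
$$

in uniformly bounded scaled time for all large $\lambda$.

Suppose this fails. Then there are $\lambda_k\to\infty$, disturbances $\Delta_k\to\Delta$ in $\mathcal C$, and initial states whose reachable sets $A^k_{t_0+k}$ miss $\mathcal O_0$. Put

$$
\varphi_k=\frac1k\int_{t_0}^{t_0+k}\mathbf 1_{A^k_t}\,dt\in[0,1].
$$

Pass to a subsequence with a weak-* limit $\varphi$ in $L^\infty(\mathcal M)$. This limit vanishes on $\mathcal O_0$. Since $\varphi_k=1$ on $A^k_{t_0}$, inequality (13) holds with $\varphi$ in place of $\mathbf 1_{A_{t_0}}$, for almost every $(R,\Pi)$ with $\|\Pi\|\le1$.

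Write $Y^{(k)}$ for the field $Y$ associated with $\Delta_k$. By (10),

$$
\eta_0|V_j\varphi_k|\le\nu_k:=(\lambda_kX+Y^{(k)})\varphi_k+1/k.\tag{14}
$$

*The limit is invariant under $X$.* Dividing $\nu_k\ge0$ by $\lambda_k$ and passing to the limit gives $X\varphi\ge0$.

Let $\chi=\chi(K,\|\Pi\|^2)\ge0$ be smooth and compactly supported. Then $X\chi=0$, so $\langle X\varphi,\chi\rangle=0$. Such a $\chi$ can be chosen equal to one on any given compact set. Therefore

$$
X\varphi=0.\tag{15}
$$

*The work of the mean thrust is small where $\Pi$ is small.* Write $\chi_K=\partial\chi/\partial K$. Since $YK=G\cdot Xr$ and $X\chi_K=0$, we have

$$
Y\chi=X(\chi_K\,G\cdot r)-\chi_K\,(XG)\cdot r,\qquad XG=-f_0R(\Omega\times e_3).
$$

By (15), the first term integrates to zero against $\varphi$. Using $X\chi=0$ again, we find

$$
\lim_{k\to\infty}\langle\nu_k,\chi\rangle=-\int\varphi\,Y\chi\le C\int|\chi_K|\,\|\Pi\|.
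$$

Fix $K_0>0$, and let $\mathcal U_\sigma=\{K<K_0,\ \|\Pi\|<\sigma\}$. Choose $\chi=\chi_1(K)\chi_2(\|\Pi\|^2/\sigma^2)$, equal to one on $\mathcal U_\sigma$ and supported in $\{\|\Pi\|\le2\sigma\}$. By (14) and lower semicontinuity of total variation,

$$
|V_j\varphi|(\mathcal U_\sigma)\le C\sigma^4,\qquad j=0,\dots,3.\tag{16}
$$

From here to the end of this step, $C$ may depend on $K_0$, but not on $\sigma$.

*Second rescaling.* For $\|P\|<1$, put $\varphi^\sigma(z,R,P)=\varphi(z,R,\sigma P)$. Write $X_1$ and $\mathcal U_1$ in the variable $P$. Then (15) and (16) become

$$
X_0\varphi^\sigma+\sigma X_1\varphi^\sigma=0,\qquad|V_0\varphi^\sigma|(\mathcal U_1)\le C\sigma,\qquad|\partial_{P_j}\varphi^\sigma|(\mathcal U_1)\le C\sigma^2.\tag{17}
$$

Let $\psi^\sigma(z,R)$ be the mean of $\varphi^\sigma$ over the unit ball in $P$. The Poincaré inequality on this ball gives

$$
\|\varphi^\sigma-\psi^\sigma\|_{L^1(\mathcal U_1)}\le C\sigma^2.\tag{18}
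$$

Along a sequence $\sigma\to0$, let $\psi^\sigma$ converge weak-* to $\psi(z,R)$. Since $K_0$ is arbitrary, $\varphi^\sigma$ has the same limit. From (17),

$$
X_0\psi=0,\qquad V_0\psi=0.
$$

*The limit does not depend on $R$.* Let $\Theta(z,R)$ be a test function. Choose an odd test function $\beta(P)$ on the unit ball with $\int\beta\,J^{-1}P\,dP=e_j$. A suitable multiple of $Je_j\cdot P$ times a radial cutoff has this property.

Because $\int\beta\,dP=0$, estimate (18) gives

$$
\int\varphi^\sigma\beta\,X_0\Theta=\int(\varphi^\sigma-\psi^\sigma)\,\beta\,X_0\Theta=O(\sigma^2).
$$

Test the first equation of (17) against $\Theta\beta$ and divide by $\sigma$. This gives $\int\varphi^\sigma X_1(\Theta\beta)=O(\sigma)$, and hence $\int\psi\,X_1(\Theta\beta)=0$.

The term $\Theta\,(P\times J^{-1}P)\cdot\partial_P\beta$ integrates to zero in $P$, because the Euler field is divergence free. What remains is $\int\psi\,E_j\Theta=0$. This holds for $j=1,2,3$, so $\psi=\psi(z)$.

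*Contradiction.* The equation $V_0\psi=0$ now reads

$$
\sum_j(Re_3)_j\,Y_{e_j}\psi=0.
$$

The three functions $(Re_3)_j$ are linearly independent, so each $Y_{e_j}\psi$ vanishes. Thus the distribution $\psi$ is annihilated by $X_0$, by the $Y_{e_j}$, and by all their brackets. By (B1) and the connectedness of $T^*Q$, it is constant.

However, $\psi=0$ on $\{\|p\|<1/4\}$, because $\varphi$ vanishes on $\mathcal O_0$. On the other hand, (13) gives $\int_{\|p\|\le p_0}\psi\,dz\ge a$. This contradiction proves (H).

#### i) Completion of the proof

Return to the original variables. Braking the rotation takes time at most $v(\xi)/\eta_0$ and leaves $\|p\|\le Cv(\xi)$.

Apply (H) repeatedly until $\|p\|\le\omega_0$. The durations are dominated by a geometric series with sum at most $Cv(\xi)$.

By reversibility, $\xi'$ can be reached from the compact set $\{\|p\|\le\omega_0,\ \Pi=0\}$ in time at most $Cv(\xi')$. By c), any two points of this set can be joined in uniformly bounded time. ∎

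### A.3 Proof for Proposition 3

#### a) Upper bound for the minimum time

Let $\Delta\in\mathcal C\cap\mathcal D$. By Proposition 2, in time $C(1+N(s))$ we can reach a state $s_1$ with $q_i=e_3$, $\dot q_i=0$, $R=R_d$ and $\Omega=0$. By (4),

$$
N_1:=1+N(s_1)\le C(1+N(s)).
$$

It remains to return the vehicle to $x_d$ without leaving the cable in motion. We use the flatness construction of [5].

Restart time at $s_1$. Let $\beta$ be a fixed smooth function, equal to one near $0$ and to zero near $1$. For $L\ge N_1$, prescribe the payload path

$$
x_n(t)=x_d+\sum_il_ie_3+\big(x(0)-x_d+t\dot x(0)\big)\beta(t/L),\qquad0\le t\le L.
$$

Its derivatives of orders $2$ to $2n+4$ are bounded by $C(N_1^2/L^2+N_1/L)$, and hence by $CN_1/L$.

For $i=n,\dots,1$, define $\tau_i>0$, $q_i$ and $x_{i-1}$ by

$$
\tau_iq_i=m_i(ge_3-\ddot x_i)+\tau_{i+1}q_{i+1},\qquad x_{i-1}=x_i-l_iq_i.
$$

The first equation of (1) then determines $F$. Put $f=\|\Delta_x-F\|$ and $R=\mathsf R(\Delta_x-F)$, and obtain $M$ from (2).

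The resulting input is a smooth function of $(\Delta,\ddot x_n,\dots,x_n^{(2n+4)})$ near the compact set $\mathcal C\times\{0\}$. It equals $u_*(\Delta)$ when the derivatives vanish. So, when $N_1/L$ is small, the construction is well defined and

$$
\|u-u_*(\Delta)\|\le CN_1/L.
$$

The margin $\eta$ is bounded above because $U$ is bounded. Thus $L=C'N_1/\eta(\Delta)$, with a large uniform $C'$, meets all the requirements and makes the input admissible.

The derivatives of order at least two vanish near both ends. The motion therefore starts at $s_1$ and ends at $s_d(\Delta)$. We conclude that

$$
T(s,\Delta)\le C\,\frac{1+N(s)}{\eta(\Delta)}.\tag{19}
$$

#### b) Properties of the minimum time

Filippov's theorem and (4) show that the minimum is attained and that $T$ is lower semicontinuous in $(s,\Delta)$, for $\Delta\in\mathcal D$.

For upper semicontinuity, apply an optimal input for $(s,\Delta)$ to a nearby pair $(s',\Delta')$. The motion ends near $s_d(\Delta)$. Property (L) holds there, by the argument of A.2 b) with $u_0=u_*(\Delta)$, $R_0=R_d$ and $\bar g=ge_3$. It completes the transfer to $s_d(\Delta')$ in an arbitrarily short additional time. Hence $T$ is continuous.

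Along $u^{\rm opt}$, the principle of optimality gives

$$
T(s(t),\Delta)=\max\{T(s(0),\Delta)-t,\,0\}.\tag{20}
$$

If $T(s,\Delta)\le1$, an optimal motion stays in a fixed compact set by (4). The vector fields are bounded there, so

$$
\operatorname{dist}(s,s_d(\Delta))\le C\,T(s,\Delta).\tag{21}
$$

#### c) The closed loop

Admissibility holds by construction. Integrating (2) and (3) shows that (6) returns $\Delta$ exactly, so $\bar\Delta_k=\Delta$ for $k\ge1$.

From time $h$ on, (20) therefore holds on every sampling interval. The target is reached by time $h+T(s(h),\Delta)$, and the state stays there. Estimates (4) and (19) give (7). If $\bar\Delta_0=\Delta$, then (20) holds from time zero. This proves (ii).

Now let $(s(0),\bar\Delta_0)$ tend to $(s_d(\Delta),\Delta)$. By continuity, $T(s(0),\bar\Delta_0)\to0$. By (20) and (21), the motion predicted under $\bar\Delta_0$ tends to $s_d(\Delta)$ uniformly on $[0,h]$. Gronwall's inequality gives the same for the actual motion.

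Hence $T(s(h),\Delta)\to0$. After time $h$ this quantity does not increase, so (21) proves Lyapunov stability. This proves (i).

#### d) Lower bounds

Apply (4) to a motion that ends at $s_d(\Delta)$, where $N=0$. This gives $N(s)\le C\,T(s,\Delta)$.

For (8), put $b=R_de_3$. By (3),

$$
\mu\,b\cdot\ddot x_c=f_*-f\,b\cdot Re_3\ge-(f_{\max}-f_*).
$$

Start from the target configuration with $\Omega=0$ and with every mass moving at velocity $N_0b$. This state has $N=N_0$. Reducing $b\cdot\dot x_c$ to zero takes time at least $\mu N_0/(f_{\max}-f_*)$. This proves (iii).

#### e) Maximality of the disturbance set

Suppose that an admissible motion converges to $s_d(\Delta)$. Integrate (2) and the first equation of (3) over $[t,t+1]$, and let $t\to\infty$. Since $R\to R_d$ and all velocities tend to zero, the mean of $u$ over this interval tends to $u_*(\Delta)$. As $U$ is closed and convex, $u_*(\Delta)\in U$.

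The map $u_*:\mathcal D_0\to\mathbb R^4$ is a submersion, so it is open. Thus $u_*(\mathcal D')$ is an open subset of $U$, and $\mathcal D'\subset\mathcal D$. This proves (iv). ∎

### A.4 Proof for Proposition 4

Put $T_k=T(s(kh),\Delta(kh))$. On $\mathcal C$ the margin is bounded below. By (4) and (19), $T_1\le B:=C(1+N_0)$, and we may assume $B\ge h$.

Suppose that $T_k\le B$. By Proposition 3(iii), $s(kh)$ lies in a compact set depending only on $B$. For small $\delta$, the estimate used in (5) lies in a compact neighborhood of $\mathcal C$ within $\mathcal D$.

Gronwall's inequality shows that the actual and predicted motions differ by $O(\delta)$ over the next sampling interval, uniformly over admissible inputs. Uniform continuity of $T$ on compact sets and (20) then give

$$
T(s(t),\Delta(t))\le\max\{T_k-(t-kh),\,0\}+\varepsilon',\qquad kh\le t\le(k+1)h.
$$

Here $\varepsilon'$ is independent of $k$ and tends to zero with $\delta$.

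Take $\varepsilon'\le h/2$. Then $T_{k+1}\le T_k-h/2$ if $T_k\ge h$, and $T_{k+1}\le\varepsilon'$ otherwise. In particular, the bound $T_k\le B$ persists.

It follows that $T(s(t),\Delta(t))\le2\varepsilon'$ for all $t\ge2B+3h$. For small $\delta$, inequality (21) gives the conclusion. ∎
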